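# Direct Safety Proofs for Secure Safety Filters under Sensor Spoofing Attacks, with a Corrected Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives short proofs of the two safety guarantees of Tan, Ong, Tabuada and Ames for sampled-data nonlinear systems with a zero-order control barrier function and at most $s$ spoofed sensors. The exact-observability theorem is proved as stated: the filter is safe if it stays feasible, and $2s$-sparse observability makes it feasible. The relaxed theorem assumes bounded model and estimation errors, a Lipschitz model and barrier, and a filter that stays feasible. We prove it with the original margin whenever the model has Lipschitz constant $L\ge1$. For $L<1$ the original statement can fail, as a scalar example shows. In that case we prove it with the factor $L$ in the margin raised to $1$, and we show that no smaller universal constant suffices. Neither proof uses an auxiliary result on state reconstruction.

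## I. Introduction

A safety filter modifies a nominal input so that the state of a control system stays in a prescribed set, commonly by enforcing a control barrier function (CBF) inequality [1]. That inequality depends on the state, so an adversary who falsifies measurements may defeat the filter. Tan, Ong, Tabuada and Ames [2] address this problem for sampled-data nonlinear systems in which up to $s$ sensors report arbitrary values.

Whether the state can be recovered under such attacks is well understood. For linear systems, it can be recovered exactly when observability survives the removal of any $2s$ sensors [3], [4]. The counting argument behind this fact also applies to nonlinear systems [5, Theorem III.6], and it is the minimum-distance argument of coding theory [6].

Safety can be maintained with less redundancy by enforcing the CBF inequality at every state that could explain the data. This *secure safety filter* was developed for linear systems in [7], [8]. Related designs attach a CBF constraint to each member of a bank of estimators [9], or tighten the constraint to absorb a bounded estimation error [10], [11].

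The nonlinear guarantees are Theorems 1 and 2 of [2], and we know of no proofs other than those given there. Both proofs first describe the whole set of plausible states. The first passes through a consistency test, a lemma on nested sensor sets, a set identity and a uniqueness corollary [2, Lemma 1, Proposition 1, Corollary 1]. The second covers the plausible states by a union of balls and propagates the cover [2, Propositions 2 and 3]. It then argues recursively that the state estimates remain safe. This last step has a gap, because each estimate is computed from a new data window and need not be the model successor of the previous one.

In this work, we argue directly from the true trajectory.

- **Exact case.** We prove [2, Theorem 1] in full. The counting argument of [3]–[6] replaces the consistency test and all three auxiliary results.
- **Relaxed case.** We follow one attack-free set of sensors and need neither a plausible set nor a recursion between successive estimates. This proves [2, Theorem 2] with its original margin when the model has Lipschitz constant $L\ge1$, and with a larger margin when $L<1$.
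- **Need for the correction.** We give a counterexample to [2, Theorem 2] with $L=1/8$, so that theorem cannot be proved as printed for all $L$.

The induction over sampling instants is standard [12], [13], and the Lipschitz bounds relating the true state to its estimate appear in [2]. The step we believe to be new is to apply the inter-sample property of the CBF, at time zero, to a trajectory that starts at the *estimate*. This shows at once that the estimate is safe.

**Notation:** We write $[p]=\{1,\dots,p\}$, and $\mathbb C_p^r$ for the family of $r$-element subsets of $[p]$. For $\Gamma\subseteq[p]$, the symbols $y^\Gamma$ and $c_\Gamma$ retain the components of $y$ and $c$ indexed by $\Gamma$. The closed ball with center $z$ and radius $\delta$ is $\mathbb B_\delta(z)$. Extended class $\mathcal K$ consists of the continuous, strictly increasing functions on $\mathbb R$ that vanish at $0$.

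## II. Problem Formulation

The setting, the definitions and the form of the filters are taken from [2].

### A. Nonlinear systems under sensor attacks

The plant is
$$\dot x=f(x,u),\qquad y=c(x)+e,\tag{1}$$
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, measurement $y\in\mathbb R^p$ and attack signal $e\in\mathbb R^p$. The input equals $u_k$ on $[t_k,t_{k+1})$, where $t_k=kT$, and $x_k,y_k,e_k$ denote values at $t_k$. The solution $\phi(t;x,u)$ from $x$ under a constant input $u$ is assumed to exist and be unique on $[0,T]$.

**Assumption 1** (Attack model). There is a fixed, unknown set of at most $s$ sensors outside which $e$ vanishes identically. The attack is otherwise arbitrary.

### B. System safety and secure safety filter

The safe set is $\mathcal C=\{x:h(x)\ge0\}$.

**Definition 1** (Zero-order CBF [2], [13]). Let $\epsilon>0$, and let $\gamma$ be of extended class $\mathcal K$ with $|\gamma(r)|\le|r|$. A continuous function $h$ is a *zero-order CBF* if every $x$ admits an input $u$ with
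$$h(\phi(T;x,u))-h(x)\ge-\gamma(h(x))+\epsilon,\tag{2}$$
and if
$$h(\phi(T;x,u))\ge\epsilon\ \Longrightarrow\ h(\phi(t;x,u))\ge0\ \text{ for all }t\in[0,T).\tag{3}$$

As in [2], no restriction is placed on $(x,u)$ in (3). Remark 3 treats the variant in which (3) is required only for $x\in\mathcal C$. Since $\gamma(r)\le r$ for $r\ge0$ and $\gamma(r)<0$ for $r<0$, we have
$$r-\gamma(r)\ge\min\{r,0\}.\tag{4}$$

At each step $k\ge l+1$, the filter receives a nominal input $u_{\rm nom}(t_k)$ and the data
$$U=(u_{k-l},\dots,u_{k-1}),\qquad Y=(y_{k-l},\dots,y_k).$$
It is *always feasible* if its constraints have a solution at every such step of the closed-loop run. As in [2], a feasible filter is understood to return a minimizer. Our safety proofs use only that the applied input satisfies the constraints.

System (1) is *safe on* $\mathcal C$ if $x_{l+1}\in\mathcal C$ implies $x(t)\in\mathcal C$ for all $t\ge t_{l+1}$. To prove safety it is enough to show that
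$$x_k\in\mathcal C\ \Longrightarrow\ h(x_{k+1})\ge\epsilon\qquad\text{for every }k\ge l+1.\tag{5}$$
Indeed, induction then gives $h(x_{k+1})\ge\epsilon$ for all these $k$, and (3) covers each interval $[t_k,t_{k+1})$.

## III. Exact Observability

Suppose first that the transition map $F(x,u)=\phi(T;x,u)$ is known. The samples obey
$$x_{k+1}=F(x_k,u_k),\qquad y_k=c(x_k)+e_k.\tag{6}$$

**Definition 2** ($r$-Sparse observability). System (6) is *$r$-sparse observable* if each $\Gamma\in\mathbb C_p^{p-r}$ has a map $\mathcal L_\Gamma$ such that
$$x_{k-l}=\mathcal L_\Gamma(U,Y^\Gamma)$$
along every trajectory of (6) with $e^\Gamma\equiv0$.

If different sets $\Gamma$ need different window lengths, we take the longest, since a map may ignore the later samples.

**Definition 3** (Plausible states). A sequence $z_{k-l},\dots,z_k$ with $z_{j+1}=F(z_j,u_j)$ is a *plausible trajectory* if the residuals $y_j-c(z_j)$, $k-l\le j\le k$, all vanish outside one set of at most $s$ sensors. The set of endpoints $z_k$ of plausible trajectories is denoted by $\mathcal X_k^k$.

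The secure safety filter is
$$\begin{aligned}u_k={}&\operatorname*{argmin}_u\ \|u-u_{\rm nom}(t_k)\|^2\\ \text{s.t. }&h(F(z,u))-h(z)\ge-\gamma(h(z))+\epsilon\quad\text{for all }z\in\mathcal X_k^k.\end{aligned}\tag{7}$$

**Theorem 1** ([2, Theorem 1]). *Let Assumption 1 hold and let $h$ be a zero-order CBF for (1).*

1. *If (6) is $s$-sparse observable and the filter (7) is always feasible, then (1) is safe on $\mathcal C$ under (7).*
2. *If (6) is $2s$-sparse observable, then (7) is always feasible and (1) is safe on $\mathcal C$ under (7).*

*Proof.* The true trajectory has residuals $e_j$, so it is plausible and $x_k\in\mathcal X_k^k$. If the filter is feasible and $x_k\in\mathcal C$, the constraint at $z=x_k$ and (4) give $h(x_{k+1})\ge\epsilon$. This is (5). Thus feasibility alone implies safety, which proves 1).

For 2), take any plausible trajectory $(z_j)$. Discard the at most $s$ sensors on which it disagrees with the data, and the at most $s$ attacked sensors. Some $\Gamma\in\mathbb C_p^{p-2s}$ remains, and $c_\Gamma(z_j)=y_j^\Gamma=c_\Gamma(x_j)$ throughout the window. Definition 2, applied to both trajectories, gives
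$$z_{k-l}=\mathcal L_\Gamma(U,Y^\Gamma)=x_{k-l}.$$
Hence $\mathcal X_k^k=\{x_k\}$. The only constraint in (7) is then (2) at $x_k$, which has a solution by Definition 1. ∎

**Remark 1.** The proof of 1) does not use observability, whose role there is to make $\mathcal X_k^k$ finite and computable. A trajectory is plausible exactly when it matches the data on some $\Gamma\in\mathbb C_p^{p-s}$. Under $s$-sparse observability it must then start at $\mathcal L_\Gamma(U,Y^\Gamma)$. One therefore obtains $\mathcal X_k^k$ by simulating from each of these points and keeping the trajectories that match. This is the implementation in [2, Proposition 1], so Theorem 1 covers it.

## IV. Relaxed Observability

Suppose now that the known map $F$ only approximates the flow. The samples obey
$$x_{k+1}=F(x_k,u_k)+w_k,\qquad y_k=c(x_k)+e_k,\qquad\|w_k\|\le\bar w,\tag{8}$$
where $w_k$ is the approximation error. The bound is a property of the model and holds along all trajectories. Since $x_0$ and $u_0$ are arbitrary, it says that
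$$\|\phi(T;x,u)-F(x,u)\|\le\bar w\qquad\text{for all }x,u.\tag{9}$$

**Definition 4** ($s$-Sparse $\delta$-bounded observability). System (8) is *$s$-sparse $\delta$-bounded observable* if each $\Gamma\in\mathbb C_p^{p-s}$ has a set-valued map $\mathcal L_\Gamma^D$ and a center $\hat x_{k-l}^\Gamma$, determined by $(U,Y^\Gamma)$, such that
$$x_{k-l}\in\mathcal L_\Gamma^D(U,Y^\Gamma)\subseteq\mathbb B_\delta(\hat x_{k-l}^\Gamma)\tag{10}$$
along every trajectory of (8) with $e^\Gamma\equiv0$.

**Definition 5** (Consistency condition). A set $\Gamma\in\mathbb C_p^{p-s}$ is *consistent* at step $k$ if $\mathcal L_\Gamma^D(U,Y^\Gamma)\subseteq\mathbb B_\delta(\hat x_{k-l}^\Gamma)$ and some sequence $z_{k-l},\dots,z_k$ starting in this ball satisfies
$$\|z_{j+1}-F(z_j,u_j)\|\le\bar w,\qquad c_\Gamma(z_j)=y_j^\Gamma$$
throughout the window. The family of consistent sets is denoted by $\Lambda$.

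Within the current window, propagate each center by $\hat x_{j+1}^\Gamma=F(\hat x_j^\Gamma,u_j)$ to obtain the estimate $\hat x_k^\Gamma$. The secure safety filter with margin $\epsilon_1$ is
$$\begin{aligned}u_k={}&\operatorname*{argmin}_u\ \|u-u_{\rm nom}(t_k)\|^2\\ \text{s.t. }&h(F(z,u))-h(z)\ge-\gamma(h(z))+\epsilon+\epsilon_1\quad\text{for all }z\in\{\hat x_k^\Gamma\}_{\Gamma\in\Lambda}.\end{aligned}\tag{11}$$

As in [2], let $F(\cdot,u)$ be $L$-Lipschitz for every $u$, and let $h$ be $L_1$-Lipschitz. Let $\delta'$ be the result of applying $g(r)=Lr+\bar w$ to $\delta$ a total of $l$ times. The margin prescribed in [2] is $\epsilon_1\ge L_1(L\delta'+\bar w)$. We require
$$\epsilon_1\ge L_1\big(\max\{L,1\}\,\delta'+\bar w\big).\tag{12}$$
The two conditions are identical for $L\ge1$. They can differ only when every $F(\cdot,u)$ is a global contraction, and Section V shows that the margin of [2] can then fail.

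**Theorem 2** ([2, Theorem 2] for $L\ge1$; corrected for $L<1$). *Let Assumption 1 hold and let $h$ be an $L_1$-Lipschitz zero-order CBF for (1). Let $F$ satisfy (9) and be $L$-Lipschitz in $x$, and let (8) be $s$-sparse $\delta$-bounded observable. If (12) holds and the filter (11) is always feasible, then (1) is safe on $\mathcal C$ under (11).*

*Proof.* We verify (5). Let $x_k\in\mathcal C$, choose an attack-free $\Gamma\in\mathbb C_p^{p-s}$, and put $z=\hat x_k^\Gamma$. By (10), the true trajectory meets the requirements of Definition 5, so $\Gamma\in\Lambda$. The constraint at $z$ and (4) give
$$h(F(z,u_k))\ge\min\{h(z),0\}+\epsilon+\epsilon_1.\tag{13}$$
The error $d_j=\|x_j-\hat x_j^\Gamma\|$ satisfies $d_{k-l}\le\delta$ and $d_{j+1}\le Ld_j+\bar w$. Hence $\|x_k-z\|\le\delta'$, and so $h(z)\ge-L_1\delta'$.

We use (13) twice. For the flow from $z$, it combines with (9) and (12) to give
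$$h(\phi(T;z,u_k))\ge h(F(z,u_k))-L_1\bar w\ge\epsilon+\epsilon_1-L_1(\delta'+\bar w)\ge\epsilon.$$
By (3) at $t=0$, we obtain $h(z)\ge0$, so the minimum in (13) is zero. For the flow from $x_k$, we have $\|x_{k+1}-F(z,u_k)\|\le L\delta'+\bar w$. Therefore (13) and (12) give
$$h(x_{k+1})\ge\epsilon+\epsilon_1-L_1(L\delta'+\bar w)\ge\epsilon.\qquad∎$$

**Remark 2.** The proof in [2] also needs $h(\hat x_k^\Gamma)\ge0$ and seeks it by recursion on $k$. The constraint, however, bounds $h$ at $F(\hat x_k^\Gamma,u_k)$, which may differ from the estimate computed in the next window. The proof above obtains the inequality from $x_k\in\mathcal C$ within a single step, with no assumption on the initial estimate.

**Remark 3.** Suppose that (3) is required only for $x\in\mathcal C$. Criterion (5) and Theorem 1 are unaffected. In Theorem 2 we can no longer apply (3) at $z$, but the conclusion holds under the larger margin $\epsilon_1\ge L_1((L+1)\delta'+\bar w)$. Indeed, (13) and $h(z)\ge-L_1\delta'$ give
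$$h(x_{k+1})\ge\epsilon+\epsilon_1-L_1\delta'-L_1(L\delta'+\bar w)\ge\epsilon.$$
Adding the current and the next estimation errors in this way is the usual approach; compare [11, Eq. (10)]. Under Definition 1, the larger of the two suffices.

## V. Counterexamples

We use one scalar system to show that the correction in (12) is needed. Fix $L\in(0,1/5]$, $T=1$ and $\sigma(u)=\min\{u,1\}$, and consider
$$\dot x=\ln(1/L)\Big(\frac{L}{1-L}\,\sigma(u)-x\Big).\tag{14}$$
Its exact transition map is $F(x,u)=L(x+\sigma(u))$, so we take $\bar w=0$.

Set $h(x)=x$, $L_1=1$, $\epsilon=L$ and $\gamma(r)=\max\{r,Lr\}$. Condition (2) holds with $u=1$, because $Lx\ge\min\{0,(1-L)x\}$. If $F(x,u)\ge L$, then $x\ge1-\sigma(u)\ge0$, and the solution moves monotonically from $x$ to $F(x,u)$. Thus (3) holds for all $(x,u)$, and $h$ is a zero-order CBF.

Take any $l$ and any $p>s$. For an offset $b$ chosen below, let $q(x)$ be the point of the grid $b+2\mathbb Z$ nearest to $x$, with ties rounded down. Every sensor measures $q(x)$. The $l$-step transition map $\Phi_U$ is an affine bijection with slope $L^l$. With $i=\min\Gamma$, define
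$$\hat x_{k-l}^\Gamma=\Phi_U^{-1}\big(q(y_k^i)\big),\qquad\delta=L^{-l},\qquad\mathcal L_\Gamma^D(U,Y^\Gamma)=\mathbb B_\delta(\hat x_{k-l}^\Gamma).$$
Since $|q(x)-x|\le1$, Definition 4 holds, and $\delta'=1$. Every estimate $\hat x_k^\Gamma$ is a grid point, and it equals $q(x_k)$ in the absence of attacks. The constraint of (11) at $z$ reads
$$L(z+\sigma(u))\ge\min\{0,(1-L)z\}+L+\epsilon_1.\tag{15}$$

Both runs below have no attack and use $u_{\rm nom}\equiv-1$. Any value of $x_{l+1}$ can be arranged by the choice of $x_0$.

**Failure of the original margin.** Take $L=\epsilon_1=1/8$ and $b=-1/2$. Then $\epsilon_1=L_1(L\delta'+\bar w)$, as [2] permits, and (15) becomes
$$\sigma(u)\ge2+\min\{-z,6z\}.$$
Every grid point satisfies $z\ge3/2$ or $z\le-1/2$, so the right-hand side is at most $1/2$. Hence $u=1$ is feasible for all data, attacked or not, and every hypothesis of [2, Theorem 2] holds. From $x_{l+1}=3/2$, the closed loop evolves as follows.

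| $k$ | $x_k$ | $\hat x_k^\Gamma$ | constraint | $u_k$ | $x_{k+1}$ |
|---|---|---|---|---|---|
| $l+1$ | $3/2$ | $3/2$ | $u\ge1/2$ | $1/2$ | $1/4$ |
| $l+2$ | $1/4$ | $-1/2$ | $u\ge-1$ | $-1$ | $-3/32$ |

The state leaves $\mathcal C$, although both the state and its estimate start in the interior of $\mathcal C$.

**Sharpness of the constant in (12).** Given $\kappa<1$, choose $L\in(0,1/5]$ with $1-4L\ge\kappa$. Take $b=1$, $x_{l+1}=0$ and $\epsilon_1=1-4L$, so that
$$\epsilon_1\ge L_1\big(\max\{L,\kappa\}\,\delta'+\bar w\big).$$
For $z<0$ and $u=-1$, condition (15) reduces to $z\le-1$. This holds for $z=q(x_k)$ whenever $x_k\le0$. By induction, the filter is feasible at every step of the run, returns $u_k=-1$, and produces $x_{k+1}=L(x_k-1)<0$. Theorem 2 therefore becomes false if $\max\{L,1\}$ is replaced by $\max\{L,\kappa\}$.

## VI. Conclusion

We proved the exact-observability guarantee of [2] from two facts: the true trajectory is plausible, and any other plausible trajectory shares its outputs on $p-2s$ sensors. For the relaxed guarantee, we used the constraint at one attack-free estimate twice, first to show that the estimate is safe and then to show that the next state is safe. Under the feasibility and Lipschitz hypotheses of [2], this establishes the original margin for $L\ge1$. For $L<1$ that margin can fail, and (12) repairs it.
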